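# Consistent Reconstruction: A Universal Error Constant and Nearly Optimal Sampling Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A signal in $\mathbb R^d$ is observed through $N$ linear measurements with independent noise that is uniform on $[-\delta,\delta]$. We ask how small the mean squared error can be made by choosing both the sampling distribution and the reconstruction. For every $d$, every $N$, and every sampling distribution with $\mathbb E\|\varphi\|\le1$, we prove that the minimax error is at least $(12/\pi^2)\,\delta^2d^3/(N+1)^2$, where $12/\pi^2=1.2158\ldots$. The same constant holds for deterministic unit-norm frames as $N/d\to\infty$.

We then find the exact asymptotic error for all isotropic unit-norm distributions with $d\,\mathbb E\langle\varphi,\varphi'\rangle^4\to0$, where $\varphi'$ is an independent copy of $\varphi$. For a Gaussian signal with fixed signal-to-noise ratio and $N/d\to\infty$, it is $(1.2258\ldots+o(1))\,\delta^2d^3/N^2$. The minimax error obeys the same law under a small-ball condition when $N/(d\ln d)\to\infty$. In that regime, the uniform distribution on the sphere is therefore within $0.83\%$ of the best sampling distribution and of the best unit-norm frame. We do not close this last gap.

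**Keywords** Consistent reconstruction • Estimation with uniform noise • Optimal design • Frame potential

## 1 Introduction

Dithered quantization of frame coefficients leads to the model

$$q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\le n\le N. \tag{1}$$

Here $x\in\mathbb R^d$ is unknown, the vectors $\varphi_n$ are known, and the $\epsilon_n$ are independent and uniform on $[-\delta,\delta]$. Unless stated otherwise, the $\varphi_n$ are independent copies of a random vector $\varphi$, independent of the noise. Its law $\mu$ is the sampling distribution. An estimate $\widetilde x$ is consistent if $|\langle\widetilde x,\varphi_n\rangle-q_n|\le\delta$ for all $n$.

For linear reconstruction the design problem is solved. Among unit-norm frames the smallest mean squared error is $\delta^2d^2/(3N)$, and tight frames attain it [8]. Consistent reconstruction improves the rate to $1/N^2$ [9, 16, 17]. This paper studies the design problem at the faster rate.

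### 1.1 Measures of error

The errors of the consistent estimates form the polytope

$$P_N=\{u\in\mathbb R^d:\ |\langle u,\varphi_n\rangle-\epsilon_n|\le\delta,\ 1\le n\le N\},$$

and the worst case error is $W_N=\sup\{\|u\|:u\in P_N\}$. The minimax error is

$$\mathcal E_N(\mu)=\inf_{\widetilde x}\ \sup_{x\in\mathbb R^d}\ \mathbb E\|\widetilde x-x\|^2,$$

where the infimum runs over all estimators. We write $\mathcal E_N(\mu,\theta)$ for the least mean squared error when $x\sim\mathcal N(0,\theta^{-1}I)$. It is attained by the posterior mean, which is consistent, and $\mathcal E_N(\mu,\theta)\le\mathcal E_N(\mu)$.

Suppose that the $\varphi_n$ span $\mathbb R^d$ almost surely, and let $\widetilde x_{\rm cen}$ be the centroid of the set of consistent estimates. The noise vector is uniform on a cube. So, given its class modulo the range of the analysis operator, it is uniform on a section of the cube. Hence, for every $x$,

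$$\mathcal E_N(\mu)\le\mathbb E\|\widetilde x_{\rm cen}-x\|^2=\mathbb E\operatorname{tr}\operatorname{Cov}(P_N), \tag{2}$$

where $\operatorname{Cov}(P_N)$ is the covariance of the uniform measure on $P_N$.

### 1.2 Background

Rangan and Goyal [17] showed that no estimator improves on the order $1/N^2$. For the uniform distribution on the sphere, Powell and Whitehouse [16] proved $\mathbb E W_N^2\le C\delta^2d^3/N^2$ for large $N$, with a lower bound of order $\delta^2d/N^2$.

Lee, Powell and Whitehouse [12] treated all moments. They call a unit-norm $\varphi$ admissible if, for some $\alpha\ge1$ and $0<s\le1$,

$$\Pr[|\langle v,\varphi\rangle|\le t]\le\alpha t^s\qquad(\|v\|=1,\ 0\le t\le1). \tag{3}$$

With $a=(2\alpha)^{1/s}$, their Theorem 1 gives, for $p\in\mathbb N$ and $N\ge(d+p)/s$,

$$\mathbb E W_N^p\le C_p\,\delta^p\Big(\frac{d\,a\ln(16a)}{N}\Big)^p+2p\,\delta^p(32a)^{p+d-1}2^{-N}. \tag{4}$$

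Yi and Neykov [18] give further nonasymptotic upper and lower bounds. These results concern orders of magnitude, so they cannot rank sampling distributions that attain the same order.

Our asymptotic formula involves the constant

$$\beta=\int_{\mathbb R}\frac{\Phi'(t)^2}{\Phi(t)(1-\Phi(t))}\,dt=1.80639\ldots,$$

where $\Phi$ is the standard normal distribution function. This constant is known from the replica analysis of the perceptron [14]. Barbier et al. [3] proved replica formulas for matrices with independent entries at a fixed ratio $N/d$. Theorem 3 below needs no independence among the coordinates of $\varphi$, and it lets $N/d$ grow. For Gaussian noise, Mourtada [13] proved that Gaussian sampling vectors are nearly the most favorable ones. His argument uses the explicit least squares estimator, which has no counterpart here.

### 1.3 Overview and main results

There are two main contributions.

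1. **A lower bound for all designs.** Theorem 1 shows that $\mathcal E_N(\mu)\ge(12/\pi^2)\delta^2d^3/(N+1)^2$ whenever $\mathbb E\|\varphi\|\le1$. Theorem 2 extends the constant to deterministic unit-norm frames of large redundancy.
2. **A universal asymptotic formula.** Theorem 3 shows that the optimal error is $(4/\beta^2+o(1))\delta^2d^3/N^2$ for all isotropic unit-norm distributions with $d\,\mathbb E\langle\varphi,\varphi'\rangle^4\to0$. This holds for Gaussian signals with fixed $\theta\delta^2$ when $N/d\to\infty$. It holds for the minimax error when $N/(d\ln d)\to\infty$ and (3) is satisfied with fixed $s$ and polynomially bounded $\alpha$.

The ratio of the two constants is $\pi^2/(3\beta^2)=1.0082\ldots$. The proofs explain why they are so close. An exact identity pairs the reconstruction error with a function that is controlled by a logistic random variable. The lower bound is the Cauchy–Schwarz inequality for this pairing. In Theorem 3 the error is asymptotically Gaussian, and the normal and logistic quantile functions have correlation $\sqrt3\beta/\pi=0.9959\ldots$.

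Section 2 proves the lower bounds, and Section 3 proves the asymptotic formula.

## 2 Lower bounds for the error: general distributions

### 2.1 Posterior distributions

Let $x\sim\mathcal N(0,\theta^{-1}I)$. To justify differentiation, add to each $q_n$ an independent logistic variable $\lambda_n$ with distribution function $(1+e^{-t/\nu})^{-1}$. The total noise $\xi_n=\epsilon_n+\lambda_n$ has a smooth, even, log-concave density $k$ with

$$k\le\frac1{2\delta},\qquad |k'|\le\frac k\nu. \tag{5}$$

The case $\nu=0$ is the model (1). Extra noise can only increase the optimal error covariance matrix. As $\nu\to0$ with all else fixed, this matrix converges to the one for (1). Indeed, the joint law of signal and data converges in total variation, and the optimal estimator can be approximated by bounded ones.

The posterior $\Pi$ has density proportional to

$$e^{-\theta\|u\|^2/2}\prod_n k(q_n-\langle u,\varphi_n\rangle).$$

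Write $c$ for its mean, $\Gamma$ for its covariance, and $\Sigma=\mathbb E\Gamma$. The optimal error is $\operatorname{tr}\Sigma$. For all $\nu\ge0$, the Brascamp–Lieb inequality [5] gives

$$\operatorname{Var}_\Pi(G)\le\theta^{-1}\mathbb E_\Pi\|\nabla G\|^2. \tag{6}$$

It also applies to $\Pi\otimes\Pi$ and to exponential tilts of $\Pi$. Consequently,

$$\Gamma\preceq\theta^{-1}I,\qquad \mathbb E_\Pi e^{\langle u-c,v\rangle}\le e^{\|v\|^2/(2\theta)}. \tag{7}$$

We use standard facts on log-concavity [6]. It is preserved by marginals and convolutions. A log-concave law on $\mathbb R$ has log-concave $F$ and $1-F$, where $F$ is its distribution function. Finally, $\mathbb EX^4\le C(\mathbb EX^2)^2$ for every log-concave variable $X$.

Let $\nu>0$, and fix $\Pi$ and a vector $\varphi$. Put $z=\langle u,\varphi\rangle$ with $u\sim\Pi$. Let $\rho$ and $F$ be the density and distribution function of $z+\lambda$, where $\lambda$ is an independent copy of $\lambda_1$. A new measurement along $\varphi$ has the log-concave density

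$$w(y)=\mathbb E_\Pi k(y-z)=\frac{F(y+\delta)-F(y-\delta)}{2\delta}.$$

Define

$$f(z)=-2\delta\int k(y-z)(\ln w)'(y)\,dy,\qquad b(\Pi,\varphi)=\operatorname{Cov}_\Pi(u,f(z))\in\mathbb R^d,$$

and

$$J(\rho)=\int_0^1F^{-1}(t)\ln\frac t{1-t}\,dt,\qquad \mathcal I(\rho)=\int\frac{(\rho(y+\delta)-\rho(y-\delta))^2}{F(y+\delta)-F(y-\delta)}\,dy.$$

**Lemma 1** *The function $f$ has the following properties.*

1. *$\mathbb E_\Pi f=0$ and $\mathbb E_\Pi f^2\le\pi^2/3$.*
2. *$\operatorname{Cov}_\Pi(z,f(z))\le J(\rho)$.*
3. *$0\le f'\le2/\nu$, $|f''|\le2/\nu^2$, and $\mathbb E_\Pi f'=\mathcal I(\rho)$.*

*Proof* We have $\mathbb E_\Pi f=-2\delta\int w'=0$. Put $Y=z+\lambda$ and

$$g(t)=\ln w(t-\delta)-\ln w(t+\delta)=\ln\frac{F(t)-F(t-2\delta)}{F(t+2\delta)-F(t)}.$$

Integrating out the uniform part of the noise gives $f(z)=\mathbb E[g(Y)\mid u]$. The function $g$ is nondecreasing because $w$ is log-concave. With $\Lambda=\ln(F/(1-F))$,

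$$\Lambda(t)-g(t)=-\ln\Big(1-\frac{F(t-2\delta)}{F(t)}\Big)+\ln\Big(1-\frac{1-F(t+2\delta)}{1-F(t)}\Big).$$

Both terms are nondecreasing, because $F$ and $1-F$ are log-concave. Nondecreasing functions of one random variable are nonnegatively correlated, so $\operatorname{Var}g(Y)\le\operatorname{Var}\Lambda(Y)$. Since $F(Y)$ is uniform, $\Lambda(Y)$ is standard logistic and has variance $\pi^2/3$. Jensen's inequality now gives the first claim.

The same monotonicity gives

$$\operatorname{Cov}(z,f(z))=\operatorname{Cov}(Y,g(Y))-\operatorname{Cov}(\lambda,g(Y))\le\operatorname{Cov}(Y,\Lambda(Y))=J(\rho).$$

Finally, $f'(z)=-2\delta\int k(y-z)(\ln w)''(y)\,dy$. The function $-(\ln w)''$ is nonnegative, and its integral is at most $2/\nu$ by (5). This gives both derivative bounds. Integration by parts gives $\mathbb E_\Pi f'=2\delta\int(w')^2/w=\mathcal I(\rho)$. ∎

The functional $J$ is the cumulative paired entropy. Its maximization by the logistic law at fixed variance is known [11].

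### 2.2 An identity for the error

The next lemma is an exact matrix counterpart of Amari's asymptotic law that a new example carries information $d/N$ [1].

**Lemma 2** *Let $\nu>0$ and fix vectors $\varphi_1,\dots,\varphi_M$. Let $\Pi^{(n)}$ be the posterior with the $n$th measurement omitted. Then*

$$I=\theta\Sigma+\frac1{2\delta}\sum_{n=1}^M\varphi_n\,\mathbb E\,b(\Pi^{(n)},\varphi_n)^{T}. \tag{8}$$

*Proof* Let $e^{-U}$ be the density of $\Pi$. Integration by parts gives $\mathbb E_\Pi[\nabla U(u)(u-c)^T]=I$. Average over the data, and use that $x$ has conditional law $\Pi$:

$$I=\theta\Sigma+\sum_n\varphi_n\,\mathbb E\big[(\ln k)'(\xi_n)\,(x-c)^T\big].$$

The variable $(\ln k)'(\xi_n)$ is centered and independent of $x$, so the term containing $x$ vanishes. Its conditional mean given all the data is $(\ln w_n)'(q_n)$, where $w_n$ is the function $w$ for $(\Pi^{(n)},\varphi_n)$. The $n$th expectation therefore equals

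$$-\mathbb E[(\ln w_n)'(q_n)\,c^T]=-\mathbb E[(\ln w_n)'(q_n)\,x^T].$$

Averaging over $\xi_n$ turns $-(\ln w_n)'(q_n)$ into $f(\langle x,\varphi_n\rangle)/(2\delta)$. Now condition on the other measurements and use $\mathbb E_{\Pi^{(n)}}f=0$. ∎

For i.i.d. vectors with $\mathbb E\|\varphi\|<\infty$, let $\Sigma_N$ be the mean posterior covariance after $N$ measurements, averaged also over the vectors. Take $M=N+1$ in (8) and average. For every deterministic matrix $B$,

$$\operatorname{tr}B=\theta\operatorname{tr}(B\Sigma_{N+1})+\frac{N+1}{2\delta}\,\mathbb E\operatorname{Cov}_\Pi\big(\langle u,B\varphi\rangle,f(z)\big). \tag{9}$$

Here $\Pi$ is the posterior after $N$ measurements, and $\varphi\sim\mu$ is independent of it.

### 2.3 Error bounds

**Theorem 1** *Suppose that $0<\mathbb E\|\varphi\|<\infty$. For all $d,N\ge1$ and $\theta>0$,*

$$\mathcal E_N(\mu,\theta)\ge d^3\Big(\frac{\pi(N+1)\,\mathbb E\|\varphi\|}{\sqrt{12}\,\delta}+d\sqrt\theta\Big)^{-2}.$$

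*In particular,*

$$\mathcal E_N(\mu)\ge\frac{12}{\pi^2}\,\frac{\delta^2d^3}{(N+1)^2(\mathbb E\|\varphi\|)^2}.$$

*Proof* Let $\nu>0$ and take $B=\Sigma_N^{-1/2}$ in (9). Since $\Sigma_{N+1}\preceq\Sigma_N\preceq\theta^{-1}I$, the first term on the right is at most $d\sqrt\theta$. By Lemma 1, the covariance in the second term is at most

$$\frac\pi{\sqrt3}\langle\Gamma B\varphi,B\varphi\rangle^{1/2}.$$

Moreover, $\mathbb E[\langle\Gamma B\varphi,B\varphi\rangle\mid\varphi]=\|\varphi\|^2$. Thus

$$\operatorname{tr}\Sigma_N^{-1/2}\le d\sqrt\theta+\frac{\pi(N+1)\,\mathbb E\|\varphi\|}{\sqrt{12}\,\delta}.$$

By convexity, $\operatorname{tr}\Sigma_N^{-1/2}\ge d^{3/2}(\operatorname{tr}\Sigma_N)^{-1/2}$. Let $\nu\to0$ for the first claim, and then let $\theta\to0$ for the second. ∎

**Corollary 1** *Under the assumption of Theorem 1, for every $p\ge2$,*

$$\big(\mathbb E W_N^p\big)^{1/p}\ge\frac{\sqrt{24}}{\pi}\,\frac{\delta d^{3/2}}{(N+1)\,\mathbb E\|\varphi\|}.$$

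*Proof* We may assume that $P_N$ is almost surely bounded. The average of $\|u\|^2$ over $P_N$ is $\operatorname{tr}\operatorname{Cov}(P_N)+\|\widetilde x_{\rm cen}-x\|^2$, and it is at most $W_N^2$. So (2) gives $\mathbb EW_N^2\ge2\mathcal E_N(\mu)$. ∎

In particular, no unit-norm sampling distribution improves the factor $d^3$ in [16]. Choosing the vectors deterministically does not lower the constant of Theorem 1 at large redundancy.

**Theorem 2** *There is an absolute constant $C$ with the following property. For any fixed vectors $\varphi_1,\dots,\varphi_N$ of norm at most one, every estimator satisfies*

$$\sup_x\mathbb E\|\widetilde x-x\|^2\ge\Big(\frac{12}{\pi^2}-C\Big(\frac dN\Big)^{1/3}\Big)\frac{\delta^2d^3}{N^2}.$$

*Proof* Put $\eta=(d/N)^{1/3}$, which we may assume to be small, and take $\theta=\delta^{-2}\eta^{-4}$. Let $\Sigma^{(n)}=\mathbb E\operatorname{Cov}(\Pi^{(n)})$. Apply Lemma 1 to (8) and let $\nu\to0$. In the model (1) this gives, for every matrix $B$,

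$$\operatorname{tr}B\le\theta\operatorname{tr}(B\Sigma)+\frac\pi{\sqrt{12}\,\delta}\sum_n\langle\Sigma^{(n)}B\varphi_n,B\varphi_n\rangle^{1/2}. \tag{10}$$

We compare $\Sigma^{(n)}$ with $\Sigma$. Condition on all measurements except the $n$th. Put $X=\langle x,v\rangle$ and $z=\langle x,\varphi_n\rangle$, and let $\bar z$ be the conditional mean of $z$. By (7), the event $A=\{|z-\bar z|\le\eta\delta\}$ satisfies $\Pr[A^c]\le\eta^2$. Since $X$ is conditionally log-concave, for every real $a$,

$$\mathbb E[(X-a)^2\mathbf 1_A]\ge\mathbb E(X-a)^2-\eta\big(\mathbb E(X-a)^4\big)^{1/2}\ge(1-C\eta)\operatorname{Var}X.$$

On $A$, the density of $q_n$ given $x$ equals $1/(2\delta)$ throughout the interval $|y-\bar z|\le(1-\eta)\delta$. Integrating over this interval shows that every function of $q_n$ estimates $X$ with mean squared error at least $(1-\eta)(1-C\eta)\operatorname{Var}X$. Hence $\Sigma^{(n)}\preceq(1+C'\eta)\Sigma$.

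Take $B=\Sigma^{-1/2}$ in (10). Since $d\sqrt\theta=\eta N/\delta$,

$$d^{3/2}(\operatorname{tr}\Sigma)^{-1/2}\le\operatorname{tr}\Sigma^{-1/2}\le\Big(\frac\pi{\sqrt{12}}+C''\eta\Big)\frac N\delta.$$

The minimax error is at least $\operatorname{tr}\Sigma$, which proves the theorem. ∎

## 3 Exact asymptotic error: incoherent distributions

### 3.1 An incoherence condition

**Definition 1** A unit-norm random vector $\varphi$ is *isotropic* if $\mathbb E\varphi\varphi^T=I/d$. With $\varphi'$ an independent copy of $\varphi$, put

$$\kappa=d\,\mathbb E\langle\varphi,\varphi'\rangle^4.$$

A sequence of isotropic unit-norm distributions is *incoherent* if $\kappa\to0$.

Thus $\kappa$ is a normalized fourth frame potential. Since $\kappa\ge1/d$, incoherence forces $d\to\infty$.

*Example 1* The following distributions are isotropic.

- The uniform distribution on the sphere has $\kappa=3/(d+2)$.
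- A vector with $m$ entries equal to $\pm m^{-1/2}$, with uniformly random positions and signs, has $\kappa\le m^{-2}+3/d$. So the number of nonzero entries may grow arbitrarily slowly.
- A uniformly chosen element of a unit-norm tight frame with $M$ vectors and coherence $\zeta$ has $\kappa\le d/M+\zeta^2$.

Throughout this section $\varphi$ is isotropic and unit-norm. For every matrix $A$, with $\|A\|$ the operator norm,

$$\mathbb E\langle A\varphi,\varphi'\rangle^2\le\frac{\|A\|^2}d,\qquad \mathbb E\langle A\varphi,\varphi'\rangle^4\le\frac{\|A\|^4\kappa}d. \tag{11}$$

The first bound follows from isotropy. For the second, put $T=\mathbb E(\varphi\otimes\varphi)(\varphi\otimes\varphi)^T$. The expectation equals $\operatorname{tr}[T(A\otimes A)T(A\otimes A)^T]$, and $\|T\|_{HS}^2=\kappa/d$.

### 3.2 Gaussian marginals

Typical projections of a concentrated measure are nearly Gaussian when the direction is uniform on the sphere [2]. We need a version for directions drawn from $\mu$. The proof applies the Poincaré inequality twice, in the spirit of [7].

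**Lemma 3** *Fix a posterior $\Pi$ and a matrix $B$. Let $f_\varphi$ be a measurable family of functions with $|f_\varphi''|\le L$. Then*

$$\mathbb E_\varphi\Big|\operatorname{Cov}_\Pi\big(\langle u,B\varphi\rangle,f_\varphi(z)\big)-\langle\Gamma\varphi,B\varphi\rangle\,\mathbb E_\Pi f_\varphi'(z)\Big|\le L\|B\|\theta^{-3/2}\kappa^{1/4}.$$

*Proof* Let $h_\varphi(u)$ be $f_\varphi(z)-z\,\mathbb E_\Pi f_\varphi'$ minus its $\Pi$-mean. Then $\mathbb E_\Pi\nabla h_\varphi=0$. The quantity inside the absolute value is $\operatorname{Cov}_\Pi(\langle u,B\varphi\rangle,h_\varphi)$. Let $s_\varphi$ be its sign, and put

$$H(u)=\mathbb E_\varphi[s_\varphi h_\varphi(u)B\varphi].$$

Both $H$ and $\nabla H$ have $\Pi$-mean zero. By (7) and two applications of (6), the left side of the lemma equals

$$\mathbb E_\Pi\langle u-c,H\rangle\le(d/\theta)^{1/2}\,\theta^{-1}\big(\mathbb E_\Pi\|\nabla^2H\|_{HS}^2\big)^{1/2}.$$

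For every $u$, Cauchy–Schwarz and (11) give

$$\|\nabla^2H(u)\|_{HS}^2\le L^2\,\mathbb E\big[|\langle B\varphi,B\varphi'\rangle|\,\langle\varphi,\varphi'\rangle^2\big]\le L^2\|B\|^2\sqrt\kappa/d.\qquad∎$$

Write $\bar z=\langle c,\varphi\rangle$ and $\sigma^2=\langle\Gamma\varphi,\varphi\rangle$. Let $\operatorname{dist}$ denote the quadratic Wasserstein distance on $\mathbb R$, that is, the $L^2$ distance between quantile functions.

**Lemma 4** *Fix $\theta$. If $\kappa\to0$ and $\nu\to0$, then*

$$\mathbb E_\varphi\operatorname{dist}\big(\rho,\mathcal N(\bar z,\sigma^2)\big)\to0,$$

*uniformly in $N$, $\delta$ and the data.*

*Proof* Let $\chi(t)=\mathbb E_\Pi e^{it(z-\bar z)}$. Apply Lemma 3 with $B=I$ to the real and imaginary parts of the exponential. This gives

$$\mathbb E_\varphi|\chi'(t)+\sigma^2t\chi(t)|\le2t^2\theta^{-3/2}\kappa^{1/4}.$$

Integrating the differential inequality yields

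$$\mathbb E_\varphi\big|\chi(t)-e^{-\sigma^2t^2/2}\big|\le|t|^3\theta^{-3/2}\kappa^{1/4}.$$

By (7), the law of $z-\bar z$ lies in a set that is compact for $\operatorname{dist}$ and depends only on $\theta$. On this set the functional $\int|\chi(t)-e^{-\sigma^2t^2/2}|e^{-t^2}dt$ is continuous. It vanishes only at Gaussian laws, including the point mass. So the law of $z-\bar z$ is close to $\mathcal N(0,\sigma^2)$ with probability tending to one, and the distance is bounded. Adding $\lambda$ changes the distance by $O(\nu)$. ∎

**Lemma 5** *For all $\varepsilon,S>0$ there is $\eta>0$ with the following property. Suppose that $0\le\tau\le S$, that $\delta\ge1/\eta$, and that a positive smooth log-concave density $\rho$ is within distance $\eta$ of a Gaussian law of variance $\tau^2$. Then*

$$\tau^4\,\mathcal I(\rho)\ge\beta\tau^3-\varepsilon.$$

*Proof* Suppose not. After translating and passing to a subsequence, there are counterexamples with $\delta_j\to\infty$, $\tau_j\to\tau>0$, and $\rho_j$ converging weakly to $\mathcal N(0,\tau^2)$. Denote the limiting density and distribution function by $\rho_\infty$ and $F_\infty$.

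The concave functions $\ln F_j$ converge pointwise to a smooth limit, so their derivatives converge. Thus $\rho_j\to\rho_\infty$ pointwise. Unimodality then gives $\rho_j(t\pm2\delta_j)\to0$ for every $t$.

In the integral defining $\mathcal I$, substitute $t=y+\delta_j$ for $y<0$ and $t=y-\delta_j$ for $y>0$. Fatou's lemma gives

$$\liminf_j\mathcal I(\rho_j)\ge\int\frac{\rho_\infty^2}{F_\infty}+\int\frac{\rho_\infty^2}{1-F_\infty}=\frac\beta\tau,$$

which is a contradiction. ∎

### 3.3 Concentration of the posterior covariance

**Lemma 6** *Let $\nu>0$ and $N\le2\delta d$. Let $\varphi\sim\mu$ be independent of the data. For every deterministic symmetric matrix $B$,*

$$\mathbb E\big\langle(\Gamma-\Sigma_N)\varphi,B\varphi\big\rangle^2\le C(\theta,\nu)\,\|B\|^2\sqrt\kappa.$$

*Proof* Assume $\|B\|=1$. Constants depend only on $\theta$ and $\nu$.

*Step 1.* Fix a posterior $\Pi$. For a random function $G$ on $\mathbb R^d\times\mathbb R^d$ with independent copy $G'$, define

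$$[G]^2=\mathbb E\big(\mathbb E_{\Pi\otimes\Pi}\langle\nabla G,\nabla G'\rangle\big)^2.$$

Thus $[G]$ is the Hilbert–Schmidt norm of the operator $A_G=\mathbb E(\nabla G\otimes\nabla G)$ on vector fields in $L^2(\Pi\otimes\Pi)$.

By (6), the map $D:\nabla G\mapsto G-\mathbb E_{\Pi\otimes\Pi}G$ has norm at most $\theta^{-1/2}$. Hence, for independent random functions $Q$ and $G$,

$$\mathbb E\operatorname{Cov}_{\Pi\otimes\Pi}(Q,G)^2=\operatorname{tr}(DA_QD^*DA_GD^*)\le\theta^{-2}[Q][G]. \tag{12}$$

We take $Q(u,u')=\frac12\langle u-u',\varphi\rangle\langle u-u',B\varphi\rangle$, whose mean under $\Pi\otimes\Pi$ is $V=\langle\Gamma\varphi,B\varphi\rangle$. Put $M=\frac12(B\varphi\varphi^T+\varphi\varphi^TB)$, and define $M'$ likewise from $\varphi'$. Then

$$\mathbb E_{\Pi\otimes\Pi}\langle\nabla Q,\nabla Q'\rangle=4\operatorname{tr}(MM'\Gamma).$$

This is a sum of four products $\langle A_1\varphi,\varphi'\rangle\langle A_2\varphi,\varphi'\rangle$ with $\|A_1\|\|A_2\|\le1/\theta$. By (11),

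$$[Q]\le C\sqrt{\kappa/d}. \tag{13}$$

*Step 2.* The posterior, translated by $-x$, has density proportional to

$$e^{-\theta\|v+x\|^2/2}\prod_nk(\xi_n-\langle v,\varphi_n\rangle).$$

So for fixed $\varphi$, the variable $V$ is a function of the independent variables $x$ and $(\varphi_n,\xi_n)$, $1\le n\le N$. Let $V^{(n)}$ be its value with the $n$th measurement omitted. The Efron–Stein and Gaussian Poincaré inequalities [4] bound the left side of the lemma by

$$\theta^{-1}\mathbb E\|\nabla_xV\|^2+\sum_{n=1}^N\mathbb E(V-V^{(n)})^2. \tag{14}$$

We have $\partial V/\partial x_j=-\theta\operatorname{Cov}_{\Pi\otimes\Pi}(Q,u_j+u_j')$. For $G=u_j+u_j'$ with $j$ chosen uniformly, $[G]=2/\sqrt d$. By (12) and (13), the first term in (14) is at most $C\sqrt\kappa$.

*Step 3.* Condition on all measurements except the $n$th, and now let $\Pi$ denote their posterior. Given $\varphi_n$, the measurement $q_n=y$ has density $w$. Put

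$$z=\langle u,\varphi_n\rangle,\qquad z'=\langle u',\varphi_n\rangle,\qquad \ell_y(z)=\frac{k(y-z)}{w(y)}.$$

Then

$$V-V^{(n)}=\operatorname{Cov}_{\Pi\otimes\Pi}(Q,G),\qquad G(u,u')=\ell_y(z)\ell_y(z').$$

By (5) and Jensen's inequality, for every $y$,

$$\ell_y(z)\le R(z):=\exp\big((|z-\bar z|+\theta^{-1/2})/\nu\big).$$

By (7), $\mathbb E_\Pi R^2\le C$. Also $\int(k')^2/k\le\nu^{-1}\int|k'|\le1/(\nu\delta)$. Therefore

$$\int w(y)\,\mathbb E_{\Pi\otimes\Pi}\|\nabla G\|^2\,dy\le C\int w(y)\,\mathbb E_\Pi\ell_y'(z)^2\,dy\le C\,\mathbb E_\Pi R\int\frac{(k')^2}k\le\frac C\delta.$$

Both components of $\nabla G$ are multiples of $\varphi_n$. Cauchy–Schwarz and isotropy thus give

$$[G]^2\le C\delta^{-2}\,\mathbb E\langle\varphi_n,\varphi_n'\rangle^2=\frac C{\delta^2d}.$$

By (12) and (13), the sum in (14) is at most $CN\sqrt\kappa/(\delta d)\le2C\sqrt\kappa$. ∎

### 3.4 Trading prior information for measurements

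The preceding lemmas need $\theta$ to stay away from zero. The next lemma removes this restriction at the price of a few extra measurements. It concerns the model (1), with $\nu=0$.

**Lemma 7** *The function $\mathcal E_N(\mu,\theta)$ is nonincreasing in $\theta$. If $0<\theta_0\le\theta_1$ and $K$ is a Poisson variable with mean*

$$d\ln(\theta_1/\theta_0)+4\delta d\sqrt{\theta_1},$$

*then, for every integer $M\ge0$,*

$$\Pr[K\le M]\;\mathcal E_{N+M}(\mu,\theta_0)\le\mathcal E_N(\mu,\theta_1).$$

*Proof* Abbreviate $\mathcal E_n=\mathcal E_n(\mu,\theta)$, and let $c_n,\Gamma_n$ be the posterior mean and covariance after $n$ measurements.

By translation invariance, raising $\theta$ by $t$ has the same effect as observing $\sqrt t\,x+G$, with $G$ standard Gaussian. For a sub-Gaussian input $X$, the derivative in $t$ of $\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid\sqrt tX+G)$ is $-\mathbb E\operatorname{tr}[\operatorname{Cov}(X\mid\sqrt tX+G)^2]$; see [15]. Hence

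$$\partial_\theta\mathcal E_n=-\mathbb E\operatorname{tr}\Gamma_n^2. \tag{15}$$

Next, condition on the first $n$ measurements and on $\varphi=\varphi_{n+1}$. Let $Y$ be the multiple of $2\delta$ nearest to $q_{n+1}-\langle c_n,\varphi\rangle$, and put $t=\langle x-c_n,\varphi\rangle$. Uniform dither makes rounding unbiased [10]. Directly,

$$\mathbb E[Y\mid x]=t,\qquad \operatorname{Var}(Y\mid x)\le2\delta|t|.$$

Thus $\operatorname{Cov}(c_{n+1},Y)=\Gamma_n\varphi$, and $\mathbb EY^2\le\omega(\theta):=\theta^{-1}+2\delta\theta^{-1/2}$. Cauchy–Schwarz and isotropy give

$$\mathcal E_n-\mathcal E_{n+1}=\mathbb E\|c_{n+1}-c_n\|^2\ge\frac{\mathbb E\operatorname{tr}\Gamma_n^2}{d\,\omega(\theta)}. \tag{16}$$

Let $e(L,\theta)$ be the average of $\mathcal E_{N+j}(\mu,\theta)$ over a Poisson variable $j$ of mean $L$. By (15) and (16),

$$\partial_Le\le\frac{\partial_\theta e}{d\,\omega(\theta)}\le0.$$

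So $e$ does not increase as $\theta$ decreases from $\theta_1$ to $\theta_0$ along the curve $L=d\int_\theta^{\theta_1}\omega$. The final value of $L$ is at most $\mathbb EK$, so $e(\mathbb EK,\theta_0)\le\mathcal E_N(\mu,\theta_1)$. Monotonicity of $\mathcal E_n$ in $n$ finishes the proof. ∎

### 3.5 The asymptotic formula

**Theorem 3** *Let $\mu=\mu_d$ be an incoherent sequence of isotropic unit-norm distributions, and let $N=N_d$.*

*(a) If $N/d\to\infty$ and $\theta\delta^2$ is a fixed positive number, then*

$$\mathcal E_N(\mu,\theta)=\Big(\frac4{\beta^2}+o(1)\Big)\frac{\delta^2d^3}{N^2},\qquad \frac4{\beta^2}=1.2258\ldots$$

*(b) Suppose that $N/(d\ln d)\to\infty$, and that (3) holds with fixed $s$ and $\alpha\le d^{O(1)}$. Then the minimax error $\mathcal E_N(\mu)$ satisfies the same formula, and the centroid $\widetilde x_{\rm cen}$ attains it asymptotically.*

*Proof* Rescale the signal and the noise so that $\delta=N/(2d)$. Then $\delta\to\infty$, and the asserted error is $(\beta^{-2}+o(1))d$. We first prove that

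$$\theta_0\to0\ \text{ and }\ \ln(1/\theta_0)=o(N/d)\quad\Longrightarrow\quad\frac{\mathcal E_N(\mu,\theta_0)}d\to\beta^{-2}. \tag{17}$$

This contains (a), where $\theta_0$ is a constant multiple of $(d/N)^2$.

*Step 1. The lower bound in (17).* Fix $\theta>0$. Let $\nu\to0$ so quickly that $\operatorname{tr}\Sigma_N\le\mathcal E_N(\mu,\theta)+1$, and put $m=\operatorname{tr}\Sigma_N/d\le1/\theta$.

The functional $J$ is invariant under translation and is $(\pi/\sqrt3)$-Lipschitz for $\operatorname{dist}$. Gaussian integration by parts gives $J(\mathcal N(\bar z,\sigma^2))=\beta\sigma$. By Lemma 4 and isotropy,

$$\mathbb EJ(\rho)\le\beta\,\mathbb E\sigma+o(1)\le\beta\sqrt m+o(1).$$

Now (9) with $B=I$, together with Lemma 1, gives

$$1\le\theta m+\beta\sqrt m+o(1).$$

Eventually $\theta_0\le\theta$, so $m\le\mathcal E_N(\mu,\theta_0)/d+1/d$ by Lemma 7. Since $\theta$ is arbitrary, $\liminf\mathcal E_N(\mu,\theta_0)/d\ge\beta^{-2}$.

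*Step 2. An upper bound for fixed $\theta$.* Fix $\theta>0$ and $0<\eta<1$. Use only $n=\lfloor(1-\eta)N\rfloor$ measurements, and write

$$\Sigma=\Sigma_n,\qquad m=\operatorname{tr}\Sigma/d,\qquad \tau^2=\langle\Sigma\varphi,\varphi\rangle.$$

Thus $\mathbb E\tau^2=m$ and $\tau^2\le1/\theta$. Take $B=\Sigma$ in (9), with $n$ in place of $N$, and discard the nonnegative first term on the right:

$$m\ge\frac{n+1}N\,\mathbb E\operatorname{Cov}_\Pi\big(\langle u,\Sigma\varphi\rangle,f(z)\big).$$

Apply Lemma 3, using part 3 of Lemma 1, and then Lemma 6. This gives

$$\begin{aligned}
\mathbb E\operatorname{Cov}_\Pi\big(\langle u,\Sigma\varphi\rangle,f(z)\big)
&=\mathbb E\big[\langle\Gamma\varphi,\Sigma\varphi\rangle\,\mathcal I(\rho)\big]+O(\kappa^{1/4})\\
&=\mathbb E\big[\|\Sigma\varphi\|^2\,\mathcal I(\rho)\big]+O(\kappa^{1/4})\\
&\ge\mathbb E\big[\tau^4\,\mathcal I(\rho)\big]-O(\kappa^{1/4}).
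\end{aligned}$$

Lemma 6 with $B=I$ also gives $\mathbb E|\sigma^2-\tau^2|=O(\kappa^{1/4})$. The implied constants depend only on $\theta$ and $\nu$. Let $\nu\to0$ so slowly that all these error terms still tend to zero.

By Lemma 4, the distance from $\rho$ to $\mathcal N(\bar z,\tau^2)$ tends to zero in probability. By Lemma 5, so does the bounded variable $(\beta\tau^3-\tau^4\mathcal I(\rho))_+$. Jensen's inequality gives $\mathbb E\tau^3\ge m^{3/2}$, and therefore

$$m\ge(1-\eta)\beta m^{3/2}-o(1).$$

Removing the logistic noise can only reduce the error. We conclude that

$$\limsup\frac{\mathcal E_n(\mu,\theta)}d\le\frac1{(1-\eta)^2\beta^2}. \tag{19}$$

*Step 3. The upper bound in (17).* Apply Lemma 7 with $n$ in place of $N$, with $\theta_1=(\eta/8)^2$, and with $M=N-n\ge\eta N$. The Poisson variable has mean $\eta N/4+o(N)$, so $\Pr[K\le M]\to1$. Hence (19), applied with $\theta=\theta_1$, also bounds $\limsup\mathcal E_N(\mu,\theta_0)/d$. Let $\eta\to0$. This proves (17).

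*Step 4. The minimax error.* Under the assumptions of (b), the bound (4) gives $\mathbb EW_N^4\le N^A$ for a fixed $A\ge1$ and all large $d$. Take $\theta_0=N^{-2A-1}$. Since $\ln N=o(N/d)$, the statement (17) applies. It gives the lower bound on $\mathcal E_N(\mu)$.

For the upper bound, take $\nu=0$. The posterior translated by $-x$ has density proportional to

$$\mathbf 1_{P_N}(v)\exp\big(-\theta_0\|v\|^2/2-\theta_0\langle v,x\rangle\big),$$

where $x$ is independent of $P_N$. The oscillation of the exponent on $P_N$ is at most

$$\Omega=\theta_0W_N^2+2\theta_0W_N\|x\|.$$

So this density is at least $e^{-\Omega}$ times the uniform density on $P_N$. It follows that

$$\operatorname{tr}\Gamma\ge e^{-\Omega}\operatorname{tr}\operatorname{Cov}(P_N)\ge\operatorname{tr}\operatorname{Cov}(P_N)-\Omega W_N^2.$$

Taking expectations gives

$$\mathbb E\operatorname{tr}\operatorname{Cov}(P_N)\le\mathcal E_N(\mu,\theta_0)+\theta_0\,\mathbb EW_N^4+2\sqrt{\theta_0d}\;\mathbb EW_N^3=\mathcal E_N(\mu,\theta_0)+o(d).$$

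Now (2) and (17) complete the proof. ∎

**Corollary 2** *Let $\mu_d$ be the uniform distribution on the unit sphere. Let $\mathcal E_N^*$ be the infimum of the minimax error over all sampling distributions with $\mathbb E\|\varphi\|\le1$ and over all fixed families of $N$ vectors of norm at most one. If $d\to\infty$ and $N/(d\ln d)\to\infty$, then*

$$\limsup\frac{\mathcal E_N(\mu_d)}{\mathcal E_N^*}\le\frac{\pi^2}{3\beta^2}<1.0083.$$

*Proof* The distributions $\mu_d$ are incoherent by Example 1. For $d\ge3$ they satisfy (3) with $s=1$ and $\alpha\le\sqrt d$ [16]. Combine Theorem 3(b) with Theorems 1 and 2. ∎

Isotropy alone does not imply the formula of Theorem 3. If $\varphi$ is uniform on an orthonormal basis, then $\kappa=1$ and each coordinate is measured about $N/d$ times. The midrange of $j$ measurements has variance $2\delta^2/((j+1)(j+2))$, so the constant in part (a) becomes $2$. Tightness, which settles the design problem for linear reconstruction, therefore does not settle it for optimal reconstruction.

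Two questions remain open. We have not shown that $12/\pi^2$ can be replaced by $4/\beta^2$ in Theorem 1, which would make the uniform distribution exactly optimal in the limit. Also, Corollary 1 does not identify the leading constant for the worst case error $W_N$.

## References

1. S. Amari, A universal theorem on learning curves. Neural Netw. **6**, 161–166 (1993)
2. M. Anttila, K. Ball, I. Perissinaki, The central limit problem for convex bodies. Trans. Am. Math. Soc. **355**, 4723–4735 (2003)
3. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models. Proc. Natl. Acad. Sci. USA **116**, 5451–5460 (2019)
4. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013)
5. H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
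6. S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies* (American Mathematical Society, Providence, 2014)
7. S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Relat. Fields **143**, 1–40 (2009)
8. V.K. Goyal, J. Kovačević, J.A. Kelner, Quantized frame expansions with erasures. Appl. Comput. Harmon. Anal. **10**, 203–233 (2001)
9. V.K. Goyal, M. Vetterli, N.T. Thao, Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. IEEE Trans. Inf. Theory **44**, 16–31 (1998)
10. R.M. Gray, T.G. Stockham, Dithered quantizers. IEEE Trans. Inf. Theory **39**, 805–812 (1993)
11. I. Klein, B. Mangold, M. Doll, Cumulative paired $\phi$-entropy. Entropy **18**, 248 (2016)
12. C.-H. Lee, A.M. Powell, J.T. Whitehouse, Consistent reconstruction: error moments and sampling distributions, in *Excursions in Harmonic Analysis, Volume 5* (Birkhäuser, Cham, 2017)
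13. J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Stat. **50**, 2157–2178 (2022)
14. M. Opper, D. Haussler, Generalization performance of Bayes optimal classification algorithm for learning a perceptron. Phys. Rev. Lett. **66**, 2677–2680 (1991)
15. M. Payaró, D.P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory **55**, 3613–3628 (2009)
16. A.M. Powell, J.T. Whitehouse, Error bounds for consistent reconstruction: random polytopes and coverage processes. Found. Comput. Math. **16**, 395–423 (2016)
17. S. Rangan, V.K. Goyal, Recursive consistent estimation with bounded noise. IEEE Trans. Inf. Theory **47**, 457–464 (2001)
18. Y. Yi, M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630
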